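# Exact Overfitting Laws for Periodicity Alignment on Periodic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Long seasonal cycles are common in forecasting, and periodicity alignment exploits them by giving each phase a fixed input position. Its existing analysis considers a seasonal random walk with period $P$, noise variance $\epsilon^2$ and $T$ training windows. It argues heuristically that alignment lowers the residual sum of squares (RSS) from $(T-P)P\epsilon^2$ to at most $(T-2P+1)P\epsilon^2$. In this work, we determine the true size of the effect. When $P$ and $T/P$ tend to infinity at any relative rate, the RSS with alignment is asymptotic to
$$\frac{T^2\epsilon^2}{4P}\left(1-e^{-4P^2/T}\right).$$
The improvement has order $\min(P^3,TP)\epsilon^2$, whereas the earlier bound has order $P^2\epsilon^2$. We also correct the formula without alignment and prove that the improvement is strict for every fixed $P\ge2$. Finally, on data a fixed fraction of the sample beyond the training set, the aligned model attains the optimal error if and only if $T\gg P^3$.

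## 1 Introduction

Forecasters of traffic, energy and weather often face periods of hundreds of steps while observing only a modest number of cycles. In this situation, the arrangement of the training windows can strongly affect how much noise a model fits.

PAPer (Anonymous) rearranges each window so that every position always holds the same phase. Its Theorem 4.1 states that this lowers the training error of a linear model by at least $P(P-1)\epsilon^2$, and its Theorem 4.2 states a corresponding rise in testing error. Both derivations treat the noise as nearly independent of the singular vectors of the input matrix. However, the inputs are sums of that same noise, and the dependence contributes at leading order.

Two lines of work handle such dependence rigorously. The first keeps the number of unit roots fixed. It provides Brownian limit laws for seasonal and periodic autoregressions (Chan & Wei, 1988; Hylleberg et al., 1990; Boswijk et al., 1997; Osborn & Rodrigues, 2002), as well as prediction errors (Ing et al., 2009; Huang et al., 2025). Our fixed-period result is an application of this theory.

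The second lets the dimension grow. Onatski & Wang (2018) and Bykhovskaya & Gorin (2022) study one-step increments of a random walk whose dimension is proportional to, and at most, its length. This amounts to keeping one aligned window per period. The centering $2P^2$ for the trace statistic discussed by Onatski and Wang agrees with our formula when $T\gg P^2$. However, that regression interpolates once $T\le P^2$, whereas the regression on all overlapping windows does not.

Our analysis needs the projection onto a span of independent Gaussian vectors. Dereziński et al. (2020) approximate such projections for identically distributed vectors of large stable rank. Cheng & Montanari (2024) allow ill-conditioned covariances in regression with identically distributed samples. Here the covariances differ between phases and have bounded stable rank, so we prove the required approximation directly.

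This paper makes three contributions.

- We find the exact asymptotic training error with and without alignment for growing periods, assuming only $T/P\to\infty$.
- We prove that alignment lowers the training error with probability tending to one, whether or not the period grows.
- We obtain the exact testing error in the sense of PAPer, and locate the threshold $T\asymp P^3$ for the error on later data.

## 2 Problem Formulation

### 2.1 The Two Regressions

Let $x_{t+P}=x_t+e_t$. Without alignment, the input at time $t$ is $X(t)=(x_t,\dots,x_{t+P-1})^\top$. With alignment, the same values are reordered so that position $j\in\{1,\dots,P\}$ holds the $x_s$ with $s\equiv j\pmod P$. In both cases the target is $X(t+P)$.

Stacking $t=1,\dots,T$ as rows gives $T\times P$ matrices $X$ and $Y=X+E$. These are the regressions in Appendix A of PAPer. The fitted model is $\hat B=(X^\top X)^{-1}X^\top Y$. Subscripts $\mathrm{w/}$ and $\mathrm{w/o}$ mean with and without alignment. We write
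$$n=T/P,\qquad \gamma=P^2/T .$$

### 2.2 Training and Testing Errors

Let $\Pi$ be the orthogonal projection onto the column space of $X$. Then
$$\mathrm{RSS}=\|Y-X\hat B\|_F^2=\|E\|_F^2-\Delta,\qquad \Delta=\|\Pi E\|_F^2 .$$
The term $\|E\|_F^2$ has mean $TP\epsilon^2$ and is identical in the two regressions. The comparison therefore depends only on the *fitted noise* $\Delta$.

PAPer evaluates the testing error with fresh noise and the empirical second moment of the training inputs. This gives
$$\mathrm{Err}^{\rm in}=P\epsilon^2+\Delta/T. \tag{1}$$
We also consider later data. Fix $\tau>0$ and let $d=\lfloor\tau n\rfloor$. The last window seen in training is $X(T+P)$, and $d$ periods later it has moved by an independent $\mathcal N(0,d\epsilon^2I)$ vector. Given the training data, the mean squared error at that later input is
$$\mathrm{Err}^{\rm out}=P\epsilon^2+\|(\hat B-I)^\top X(T+P)\|^2+d\epsilon^2\|\hat B-I\|_F^2. \tag{2}$$

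## 3 Our Method

### 3.1 Separating the Frequencies

Without alignment, a Fourier transform makes the columns of $X$ almost orthogonal. The regression then splits into $P$ scalar unit-root regressions. We control the error through a displacement identity in the sense of Kailath et al. (1979).

### 3.2 Removing One Phase at a Time

With alignment, the column pairs $(X_j,E_j)$ are independent across $j$. Let $Q_j$ project onto the orthogonal complement of all columns of $X$ except $X_j$, and set
$$q_j=\|Q_jX_j\|^2,\qquad r_j=\|Q_jE_j\|^2,\qquad c_j=E_j^\top Q_jX_j .$$
Adding $X_j$ to the regression last gives
$$\mathrm{RSS}_{\rm w/}=\sum_{j=1}^P\Big(r_j-\frac{c_j^2}{q_j}\Big),\qquad \hat B_{jj}-1=\frac{c_j}{q_j}. \tag{3}$$
The projection $Q_j$ is exactly independent of $(X_j,E_j)$. We show that it can be replaced by an explicit deterministic matrix.

## 4 Analyses of Periodicity Alignment

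### 4.1 Qualitative Analyses

Without alignment, the $P$ targets are shifts of one another, so the model effectively fits $P$ coefficients. With alignment, it fits all $P^2$. Each noise value occurs in $P$ windows, which suggests fitted noise of order $P^2$ and $P^3$, respectively. The second quantity must saturate at the total noise $TP$, so a transition is expected at $T\asymp P^2$.

### 4.2 Mathematical Properties

All limits are taken along a sequence of problems satisfying the following conditions. They contain the setting of PAPer.

**Assumption 1.**

- *We have $P\ge2$ and $x_{t+P}=x_t+e_t$ for $t\ge1-P$, with $e_t$ i.i.d. $\mathcal N(0,\epsilon^2)$.*
- *The number of cycles $n=T/P$ tends to infinity.*
- *The values $x_{1-P},\dots,x_0$ are deterministic and uniformly $o(\epsilon\sqrt n)$. In particular, they may be any bounded multiples of $\epsilon$.*

We write $A\sim A'$ when $A/A'\to1$ in probability. Define
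$$f(\gamma)=\frac{1-e^{-4\gamma}}{4\gamma},\qquad c_*=\frac12+\int_0^\infty\Big(\frac b2-\tanh b+\frac{\tanh^2b}{b}\Big)\frac{db}{\cosh b}\approx1.06 .$$

**Theorem 4.1.** *Under Assumption 1, let $P\to\infty$, with no restriction on $\gamma$. Then*
$$\mathrm{RSS}_{\rm w/}\sim f(\gamma)\,TP\epsilon^2,\qquad \Delta_{\rm w/}\sim(1-f(\gamma))\,TP\epsilon^2,\qquad \Delta_{\rm w/o}\sim c_*P^2\epsilon^2 .$$
*In particular, $\mathrm{RSS}_{\rm w/o}-\mathrm{RSS}_{\rm w/}\sim(1-f(\gamma))TP\epsilon^2$.*

*Proof.* Sections A.1 and A.2 prove the three formulas. The last claim follows because $(1-f(\gamma))TP\asymp\min(P^3,TP)\gg P^2$. □

The table compares these values with those stated in PAPer, in units of $\epsilon^2$.

| Quantity | PAPer | Theorem 4.1 |
|---|---|---|
| $\Delta_{\rm w/o}$ | $P^2$ | $\sim c_*P^2$ |
| $\Delta_{\rm w/}$ for $T\gg P^2$ | $\ge2P^2-P$ | $\sim2P^3$ |
| $\mathrm{RSS}_{\rm w/}$ for $T\asymp P^2$ | $\le(1-o(1))TP$ | $\sim f(\gamma)TP$ |
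| $\mathrm{RSS}_{\rm w/}$ for $P\ll T\ll P^2$ | $\le(1-o(1))TP$ | $\sim T^2/(4P)$ |

In the last regime, the aligned model fits almost all of the noise, although it has far fewer regressors than observations. For scale, two years of hourly data with a weekly period give $\gamma\approx1.6$ and $f(\gamma)\approx0.16$. The earlier bound gives the factor $0.98$.

For a fixed period, the fitted noise stays random. Let $W$ be a standard Brownian motion in $\mathbb R^P$, and define
$$S=\int_0^1W\,dW^\top,\qquad J=\int_0^1WW^\top dt,\qquad \Phi(B)=2\operatorname{tr}(B^\top S)-\operatorname{tr}(B^\top JB).$$

**Theorem 4.2.** *Under Assumption 1 with $P$ fixed,*
$$\frac{(\Delta_{\rm w/},\Delta_{\rm w/o})}{P\epsilon^2}\ \Rightarrow\ \Big(\max_B\Phi(B),\ \max_{B\text{ circulant}}\Phi(B)\Big),$$
*and the first maximum is almost surely strictly larger. Consequently, Assumption 1 alone implies $\Pr(\mathrm{RSS}_{\rm w/}<\mathrm{RSS}_{\rm w/o})\to1$.*

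*Proof.* The argument is in Section A.3. □

The next theorem measures what this extra fit costs at test time.

**Theorem 4.3.** *Under Assumption 1, let $P\to\infty$.*

1. *We have $\mathrm{Err}^{\rm in}_{\rm w/}-P\epsilon^2\sim(1-f(\gamma))P\epsilon^2$ and $\mathrm{Err}^{\rm in}_{\rm w/o}-P\epsilon^2\sim c_*P^2\epsilon^2/T$.*
2. *We have $\mathrm{Err}^{\rm out}_{\rm w/}-P\epsilon^2\ge(1-o_p(1))\,\tau T(1-e^{-2\gamma})^2\epsilon^2$. If $\gamma\to0$, this excess is also $O_p(P^4\epsilon^2/T)$, which matches the lower bound in order.*
3. *The ratio $\mathrm{Err}^{\rm out}_{\rm w/}/(P\epsilon^2)$ tends to $1$ in probability if and only if $T/P^3\to\infty$. It tends to infinity if $T/P^3\to0$.*
4. *If $T\ge P^{1+a}$ for some fixed $a>0$, then $\mathrm{Err}^{\rm out}_{\rm w/o}\sim P\epsilon^2$.*

*Proof.* The argument is in Section A.4. □

## 5 Limitations

### 5.1 Scope of the Model

As in the theory of PAPer, we consider Gaussian noise, unregularized linear regression and wrapped windows, with look-back and horizon equal to $P$. We do not treat zero-padded alignment, rank constraints or neural networks.

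### 5.2 Precision of the Results

The limits come without convergence rates. For $\mathrm{Err}^{\rm out}_{\rm w/}$, we determine the threshold and the order when $T\gg P^2$, but not the leading constant.

## 6 Conclusion

On a seasonal random walk with a long period, the training error under alignment is governed by the single ratio $P^2/T$ through an explicit function. The fraction of noise that the aligned model fits vanishes exactly when $T\gg P^2$. Optimal forecasts on a later test period of proportional length require $T\gg P^3$.

## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under review.

H. P. Boswijk, P. H. Franses, and N. Haldrup. Multiple unit roots in periodic autoregression. *J. Econometrics*, 80, 1997.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

A. Bykhovskaya and V. Gorin. Cointegration in large VARs. *Ann. Statist.*, 50, 2022.

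N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.*, 16, 1988.

Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky. arXiv:2207.06503, 2022.

C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 52, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections. arXiv:2006.10653, 2020.

S.-C. Huang, C.-K. Ing, and R. S. Tsay. Model selection for unit-root time series with many predictors. arXiv:2505.04884, 2025.

S. Hylleberg, R. F. Engle, C. W. J. Granger, and B. S. Yoo. Seasonal integration and cointegration. *J. Econometrics*, 44, 1990.

C.-K. Ing, J.-L. Lin, and S.-H. Yu. Toward optimal multistep forecasts in non-stationary autoregressions. *Bernoulli*, 15, 2009.

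S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.*, 68, 1979.

A. Onatski and C. Wang. Alternative asymptotics for cointegration tests in large VARs. *Econometrica*, 86, 2018.

D. R. Osborn and P. M. M. Rodrigues. Asymptotic distributions of seasonal unit root tests: a unifying approach. *Econometric Reviews*, 21, 2002.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory*, 58, 2012.

# Appendices

## A Proofs

By scaling, take $\epsilon=1$. Congruences are modulo $P$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. Put
$$n_0=\lfloor n\rfloor,\qquad \xi_m=(e_{mP+1},\dots,e_{mP+P})^\top,\qquad w_m=\xi_0+\dots+\xi_{m-1}.$$
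Assumption 1 gives $1\le\mathbb Ex_j^2=o(n)$ uniformly in $1\le j\le P$.

Both input matrices have full column rank almost surely when $T>P$. With alignment, this follows by differencing consecutive rows. Without alignment, the leading Hankel determinant is a nonzero polynomial in variables with a joint density.

We use the following standard facts.

**(F1)** Gaussian variables $U,V$ with any means satisfy $\mathbb EU^2V^2\le3\,\mathbb EU^2\,\mathbb EV^2$. The $L^r$ norm of a polynomial of degree at most two in jointly Gaussian variables is at most $C_r$ times its $L^2$ norm (Janson, 1997).

**(F2)** Let $U,V$ be jointly Gaussian vectors with $\mathbb EU=0$ and second-moment matrices $A_U,A_V$. For symmetric $M$, Wick's formula gives $\operatorname{Var}(V^\top MV)\le2\operatorname{tr}[(MA_V)^2]$ and $\operatorname{Var}(U^\top V)\le2\operatorname{tr}(A_UA_V)$.

**(F3)** The $i$-th largest eigenvalue of $(\min(s,t))_{1\le s,t\le m}$ is $\big(4\sin^2\frac{(2i-1)\pi}{4m+2}\big)^{-1}\ge m^2/(\pi i)^2$. If the covariance of a Gaussian vector $V$ has $r$ eigenvalues at least $a$, then $\|V\|^2$ stochastically dominates $a\chi_r^2$, whatever its mean.

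**(F4)** If $U$ is a function of independent variables and $U_i$ does not depend on the $i$-th one, then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$ (Efron–Stein; Boucheron et al., 2013).

**(F5)** In fixed dimension, $\big(n^{-1}\sum_{m<n_0}w_m\xi_m^\top,\ n^{-2}\sum_{m<n_0}w_mw_m^\top\big)\Rightarrow(S,J)$ (Chan & Wei, 1988).

**(F6)** For $m\ge P$, the singular values of an $m\times P$ standard Gaussian matrix lie within $\sqrt P+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

### A.1 RSS without Alignment

Let $\omega=e^{2\pi i/P}$ and $\phi_k=P^{-1/2}(\omega^{kj})_{j=1}^P$ for $0\le k<P$. Define
$$S_k=\sum_{m<n_0}\overline{\phi_k^\top w_m}\;\phi_k^\top\xi_m,\qquad J_k=\sum_{m<n_0}|\phi_k^\top w_m|^2,\qquad V_k=|S_k|^2/J_k .$$
We first prove, whether or not $P$ grows, that
$$\Delta_{\rm w/o}=P\sum_{k=0}^{P-1}V_k+o_p(P^2). \tag{4}$$
Write $U=O_*(a)$ if, for every $r$, we have $\mathbb E|U|^r\le C_ra^r$ for all large $n$, uniformly in all indices. By Hölder's inequality, such bounds can be multiplied.

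**Step 1: Fourier columns.** The vectors $y_k(t)=P^{-1/2}\sum_{h=0}^{P-1}\omega^{kh}x_{t+h}$ are the columns of $X$ after multiplication by a unitary matrix. With $\zeta_k(t)=\omega^{kt}y_k(t)$,
$$y_k(t+1)=\omega^{-k}\big(y_k(t)+P^{-1/2}e_t\big),\qquad \zeta_k(t+1)=\zeta_k(t)+P^{-1/2}\omega^{kt}e_t .$$
Let $\langle y,z\rangle=\sum_{t=1}^T\overline{y(t)}z(t)$ and $\Gamma_{kl}=\langle y_k,y_l\rangle$. Put $\nu_k=\mathbb E|\zeta_k(1)|^2\ge1$ and $\sigma_k^2=n+\nu_k$. Parseval's identity gives $P^{-1}\sum_k\nu_k=o(n)$.

For $t\le T+P$ we have $y_k(t)=O_*(\sigma_k)$. Orthogonality of martingale increments and (F1) give
$$b_{kh}:=\sum_{t=1}^T\overline{y_k(t)}\,e_{t+h}=O_*(\sigma_k\sqrt T)\qquad(0\le h\le P).$$

For each $1\le h\le P$, the sequence $m\mapsto\operatorname{Re}\zeta_k(h+mP)$ is a Gaussian random walk with step variance at least $1/2$. Conditioning on its start and using (F3) gives $n^2/\sum_{m<n_0}|\zeta_k(h+mP)|^2=O_*(1)$. Likewise $n^2/J_k=O_*(1)$. Since $S_k=O_*(n)$, we get $V_k=O_*(1)$.

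Averaging over $h$ and using the convexity of $x^{-r}$ gives $Tn/\Gamma_{kk}=O_*(1)$. Moreover,
$$T|\mathbb E\zeta_k(1)|^2\le2\Gamma_{kk}+2\sum_t|\zeta_k(t)-\mathbb E\zeta_k(1)|^2=2\Gamma_{kk}+O_*(Tn).$$
Hence
$$T\sigma_k^2/\Gamma_{kk}=O_*(1). \tag{5}$$

**Step 2: near orthogonality.** Suppose $p_l(t+1)=\omega^{-l}(p_l(t)+P^{-1/2}e_t')$. Shifting the index in $\langle y_k,p_l\rangle$ by one gives
$$(1-\omega^{k-l})\langle y_k,p_l\rangle=\overline{y_k(1)}p_l(1)-\overline{y_k(T+1)}p_l(T+1)+\omega^{k-l}\Big(\frac{\langle y_k,e'\rangle+\langle e,p_l\rangle}{\sqrt P}+\frac{\langle e,e'\rangle}P\Big). \tag{6}$$
Consider the two circulant matrices with zero diagonal and off-diagonal entries $1/(1-\omega^{k-l})$ and $\omega^{k-l}/(1-\omega^{k-l})$. The second is minus the transpose of the first. Both have norm $(P-1)/2$, because $\sum_{h=1}^{P-1}\omega^{-jh}/(1-\omega^h)=(P-1)/2-j$ for $0\le j<P$.

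Call $k$ *good* if
$$a_k:=(T/\Gamma_{kk})^{1/2}\big(\sigma_k+|y_k(1)|+|y_k(T+1)|+T^{-1/2}|b_{k0}|\big)\le n^{1/4}.$$
Apply (6) with $p=y$ and $e'=e$, on the event $\langle e,e\rangle\le2T$, whose probability tends to one. On the good indices, the off-diagonal part of $(\Gamma_{kl}/\sqrt{\Gamma_{kk}\Gamma_{ll}})$ is a sum of five matrices. Each is one of the circulants, multiplied on both sides by diagonal matrices with entries $O(n^{1/4}T^{-1/2})$. The normalized Gram matrix of the good columns is therefore $I+O(n^{-1/2})$ in operator norm.

By (5), $a_k=O_*(1)$, so the expected number of bad indices is $O(Pn^{-4})$. Direct expansion gives $\mathbb E\|E^\top E\|_F^2\le3PT^2+P^2T$. A projection $\Pi'$ of rank $r$ satisfies $\|\Pi'E\|_F^2\le\sqrt r\,\|E^\top E\|_F$. Adding the bad columns thus increases the fitted noise by $O_p(TPn^{-2})=o_p(P^2)$, and
$$\Delta_{\rm w/o}=(1+o_p(1))\sum_{k\text{ good}}\ \sum_{h=0}^{P-1}\frac{|b_{kh}|^2}{\Gamma_{kk}}+o_p(P^2). \tag{7}$$

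**Step 3: passing to whole periods.** With $m(s)=\lceil s/P\rceil-1$,
$$\omega^{kh}b_{kh}=\sum_{s=1+h}^{T+h}\overline{\zeta_k(s-h)}\,\omega^{ks}e_s,\qquad \sqrt P\,S_k=\sum_{s=1}^{n_0P}\overline{\phi_k^\top w_{m(s)}}\,\omega^{ks}e_s .$$
Both are martingale sums, and $\phi_k^\top w_m=\zeta_k(mP+1)-\zeta_k(1)$. On the common range of $s$, the coefficients differ by $O(\nu_k)$ in mean square. The $O(P)$ remaining coefficients have mean square $O(\sigma_k^2)$. The same comparison applies to the Euclidean norms $\sqrt{\Gamma_{kk}}$ and $\sqrt{PJ_k}$. Therefore
$$\mathbb E\Big|\frac{\omega^{kh}b_{kh}}{n\sqrt P}-\frac{S_k}n\Big|^2+\mathbb E\Big|\frac{\sqrt{\Gamma_{kk}}}{n\sqrt P}-\frac{\sqrt{J_k}}n\Big|^2\lesssim\frac{\nu_k}n .$$
Choose $(k,h)$ uniformly at random. The right side has average $o(1)$, and $S_k/n$ and $n^2/J_k$ are tight. Hence $\mathbf 1_{\{k\text{ good}\}}|b_{kh}|^2/\Gamma_{kk}-V_k\to0$ in probability. Both terms are $O_*(1)$, so the convergence holds in $L^1$. Together with (7), this proves (4).

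**Step 4: the constant.** Let $P\to\infty$. The $V_k$ with $0<k<P/2$ are i.i.d. with bounded variance, and $V_{P-k}=V_k$. By (F5) and uniform integrability, their mean tends to $\mathbb E[|\int_0^1\overline{W_c}\,dW_c|^2/J_c]$. Here $W_c$ is a complex Brownian motion with $\mathbb E|W_c(1)|^2=1$, and $J_c=\int_0^1|W_c|^2dt$.

The stochastic integral has real part $(|W_c(1)|^2-1)/2$. By the skew-product representation, its imaginary part is $\mathcal N(0,J_c/2)$ given $|W_c|$, and so contributes $1/2$. The Cameron–Martin formula (Revuz & Yor, 1999, Chapter XI) is
$$\mathbb E\,e^{-a|W_c(1)|^2-b^2J_c}=\big(\cosh b+(a/b)\sinh b\big)^{-1}.$$
Differentiating at $a=0$ gives
$$\mathbb E\big[(|W_c(1)|^2-1)^2e^{-b^2J_c}\big]=\frac1{\cosh b}\Big(1-\frac{2\tanh b}b+\frac{2\tanh^2b}{b^2}\Big).$$
Since $1/J_c=\int_0^\infty2be^{-b^2J_c}db$, the limiting mean is $c_*$. Chebyshev's inequality and (4) now give $\Delta_{\rm w/o}\sim c_*P^2$. □

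### A.2 RSS with Alignment

In this section $N=\min(P,n)\to\infty$. We write $\bar{\mathbb E}=P^{-1}\sum_j\mathbb E$. The symbols $\mathbb E_j$ and $\operatorname{Var}_j$ integrate only over the noise $(e_s)_{s\equiv j}$ of phase $j$.

Let $C_j(t)=\sum_{1\le s<t,\,s\equiv j}e_s$, and let $C_j'$ be the same sum with $e_{s+P}$ in place of $e_s$. Then
$$X_j=x_j\mathbf 1+C_j,\qquad Y_j=(x_j+e_j)\mathbf 1+C_j',\qquad E_j=e_j\mathbf 1+C_j'-C_j. \tag{8}$$
Thus $\mathbb EY_jY_j^\top=\mathbb EX_jX_j^\top+\mathbf 1\mathbf 1^\top$. Expanding $\|Q_jY_j\|^2=q_j+2c_j+r_j$ gives
$$\mathbb E_jc_j=\tfrac12\big(\mathbf 1^\top Q_j\mathbf 1-\mathbb E_jr_j\big). \tag{9}$$

The covariance of $E_j$ is $\Omega_j=\sum_{\mathcal I}\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^\top$. The sum runs over a partition of $\{1,\dots,T\}$ into intervals of length $P$ and at most two shorter ones. So $\operatorname{tr}\Omega_j=T$ and $\|\Omega_j\|\le P$. The matrix $\sum_j\Omega_j$ has entries $(P-|t-t'|)_+$, and hence norm at most $P^2$.

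Let $L_{ts}=\mathbf 1_{\{s<t\}}$ for $1\le t\le T$ and $0\le s<T$, and let $D_j$ project onto the coordinates $s\equiv j$. Define
$$\alpha=\frac2n,\qquad K_j=\alpha^2LD_jL^\top,\qquad K=\sum_jK_j=\alpha^2LL^\top,\qquad \bar Q=(I+K)^{-1}.$$
The vectors $Z_j=\alpha LD_j(e_0,\dots,e_{T-1})^\top$ are independent with laws $\mathcal N(0,K_j)$. The difference $\alpha X_j-Z_j$ equals $\alpha x_j\mathbf 1$ for $j<P$ and $\alpha x_0\mathbf 1$ for $j=P$. The matrix $\Lambda_j=\alpha^2\mathbb EX_jX_j^\top$ therefore satisfies
$$K_j\preceq\Lambda_j\preceq K_j+o(n)\,\alpha^2\mathbf 1\mathbf 1^\top. \tag{10}$$
Finally, put
$$u=\frac{n^2}2(1-e^{-2\gamma})=T\,\frac{1-e^{-2\gamma}}{2\gamma}.$$
Uniformly in $\gamma$, we have $u\asymp nN$ and $T-u\asymp PN$.

#### A.2.1 Deterministic Estimates

**Lemma A.1.** *Let $R_\beta=(I+\beta K)^{-1}$. The following hold uniformly in $j$.*

*(a) For every $\beta>0$,*
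$$\mathbf 1^\top R_\beta\mathbf 1\le\frac1{\alpha\sqrt\beta},\qquad \operatorname{tr}K_jR_\beta\le\frac{\alpha(n+1)}{\sqrt\beta},\qquad \operatorname{tr}KR_\beta\le\frac{2P}{\sqrt\beta}.$$

*(b) Uniformly for $\beta$ in compact subsets of $(0,\infty)$, $\operatorname{tr}K_jR_\beta\to\beta^{-1/2}$ and $\|K_j^{1/2}R_\beta K_j^{1/2}\|\to0$.*

*(c) $\operatorname{tr}\Omega_j\bar Q=u+O(N)$.*

*Proof.* Let $\mathcal G=L^\top R_\beta L=((L^\top L)^{-1}+\beta\alpha^2I)^{-1}$. The matrix $(L^\top L)^{-1}$ has quadratic form $\sum_{s=0}^{T-1}(v_s-v_{s+1})^2$ with $v_T=0$. Define $\theta$ by $2\sinh(\theta/2)=\alpha\sqrt\beta$, and let $\rho=e^{-\theta}$. Solving the second-order recurrence gives, for $s\le t$,
$$\mathcal G_{st}=\frac{\rho^{t-s}(1+\rho^{2s+1})(1-\rho^{2(T-t)})}{2\sinh\theta\,(1+\rho^{2T+1})}=\frac{\rho^{t-s}+O(\rho^{s+t}+\rho^{2T-s-t})}{2\sinh\theta}. \tag{11}$$
In particular, $0\le\mathcal G_{st}\le\rho^{|t-s|}/(\alpha\sqrt\beta)$. Since $\mathbf 1$ is the first column of $L$, this proves (a).

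For (b), we have $\theta\asymp1/n$, so $\sum_{m\ge0}\rho^{mP}\lesssim1+n/P$. Summing the diagonal of (11) over $s\equiv j$ gives $\operatorname{tr}K_jR_\beta=\beta^{-1/2}+O(1/N)$. Row sums give $\alpha^2\|D_j\mathcal GD_j\|\lesssim1/N$, and the left side is the norm in (b).

For (c), take $\beta=1$. Reversing the indices turns $L^\top L$ into $LL^\top$, so $(I-\bar Q)_{tt'}=\alpha^2\mathcal G_{T-t,T-t'}$. By (11), the main term of this entry is $\frac{1-\rho}{1+\rho}\rho^{|t-t'|}$. For an interval $\mathcal I$ of length $\ell$, geometric summation gives
$$\mathbf 1_{\mathcal I}^\top\bar Q\mathbf 1_{\mathcal I}=\frac{1-\rho^\ell}{\sinh\theta}+O\Big(\alpha\Big(\sum_{t\in\mathcal I}(\rho^t+\rho^{T-t})\Big)^2\Big).$$
Each inner sum is $O(N)$, and their total over the partition is $O(n)$. The errors thus add up to $O(N)$. Each main term is also $O(N)$, so $\operatorname{tr}\Omega_j\bar Q=n(1-\rho^P)/\sinh\theta+O(N)$. Now use $\theta=\alpha(1+O(\alpha^2))$, $\alpha P=2\gamma$ and $\alpha^2u\le2$. □

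#### A.2.2 A One-Sided Bound

The next lemma controls the directions in which $K$ is large. Following an expected residual as columns are added is an idea from the analysis of randomly pivoted Cholesky (Chen et al., 2022).

**Lemma A.2.** *There is an absolute constant $C$ such that $\mathbb EQ_j\preceq C\bar Q$ for all $j$ and all large $n$.*

*Proof.* For $\mathcal S\subset\{1,\dots,P\}$, let $Q^{\mathcal S}$ project onto the orthogonal complement of $\{X_i:i\in\mathcal S\}$. Include each index in $\mathcal S$ independently with probability $p\le1/2$, and let $M(p)=\mathbb EQ^{\mathcal S}$. This matrix is a polynomial in $p$, satisfies $M(p)\succeq(1-p)^PI$, and has derivative
$$M'(p)=-\sum_j\mathbb E\,v_jv_j^\top .$$
Here $U_j=Q^{\mathcal S\setminus\{j\}}$ and $v_j=U_jX_j/\|U_jX_j\|$.

Fix a vector $y$ and let $t_j=\operatorname{tr}\Lambda_jU_j$. Cauchy–Schwarz and (F1) give
$$\big(\mathbb E_j(y^\top U_jX_j)^2\big)^2\le\mathbb E_j(y^\top v_j)^2\cdot3\,\mathbb E_j(y^\top U_jX_j)^2\;\mathbb E_j\|U_jX_j\|^2 .$$
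Hence $\|\Lambda_j^{1/2}U_jy\|^2\le3t_j\,\mathbb E_j(y^\top v_j)^2$. The matrix $Q^{\mathcal S}$ is either $U_j$ or $U_j-v_jv_j^\top$, and $v_j^\top\Lambda_jv_j\le t_j$. Therefore
$$\|\Lambda_j^{1/2}My\|\le\mathbb E\|\Lambda_j^{1/2}Q^{\mathcal S}y\|\le(1+\sqrt3)\,(\mathbb Et_j)^{1/2}\big(\mathbb E(y^\top v_j)^2\big)^{1/2}.$$

Let $\mu(p)=\max_j\operatorname{tr}\Lambda_jM(p)$. Conditioning on $j\notin\mathcal S$ shows that $\mathbb Et_j\le2\mu$. Squaring, summing over $j$ and using (10), we get $-M'\succeq MKM/(16\mu)$. Equivalently, $(M^{-1})'\succeq K/(16\mu)$. Since $M(0)=I$,
$$M(p)\preceq(I+b(p)K)^{-1},\qquad b(p)=\int_0^p\frac{dp'}{16\mu(p')}.$$
By (10) and Lemma A.1(a), $\mu\le3/\sqrt b$ for large $n$. Thus $b'\ge\sqrt b/48$. As $b>0$ for $p>0$, it follows that $b(1/2)\ge192^{-2}$. Finally, $Q_j\preceq Q^{\mathcal S}$ whenever $j\notin\mathcal S$, so $\mathbb EQ_j\preceq2M(1/2)\preceq C\bar Q$. □

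#### A.2.3 Replacing the Projection

**Lemma A.3.** *Let $A_1,\dots,A_P\succeq0$ be deterministic, with $\|\sum_jA_j\|=O(1)$ and $\max_j\|A_j\|\to0$. Then $\bar{\mathbb E}|\operatorname{tr}A_j(Q_j-\bar Q)|\to0$.*

*Proof.* We regularize and use the leave-one-out resolvent method (see Wagner et al., 2012, for columns with different covariances). Fix $\lambda>0$, and set
$$\eta=\frac\lambda{1+\lambda},\quad H=(I+\eta K)^{-1/2},\quad z_j=HZ_j,\quad \Sigma_j=HK_jH,\quad \Sigma=HKH .$$
Constants in Steps 1–3 may depend on $\lambda$. We have $\|\Sigma\|\le1/\eta$, and Lemma A.1 gives $\operatorname{tr}\Sigma_j\lesssim1$ and $\delta:=\max_j\|\Sigma_j\|\to0$.

Let $G=(I+\lambda^{-1}\sum_jz_jz_j^\top)^{-1}$, and let $G_j$ omit the $j$-th term. Put $\kappa_j=z_j^\top G_jz_j$ and $m_j=\mathbb E\kappa_j$. The Sherman–Morrison formula gives
$$G_j-G=\frac{G_jz_jz_j^\top G_j}{\lambda+\kappa_j},\qquad \frac{Gz_j}\lambda=\frac{G_jz_j}{\lambda+\kappa_j}.$$

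*Step 1: variances.* Fix $y$. Since $(I-G)^2\preceq I-G\preceq\lambda^{-1}\sum_jz_jz_j^\top$,
$$\mathbb E\|\Sigma^{1/2}Gy\|^2\le2y^\top\Sigma y+2\|\Sigma\|\,\mathbb E\|(I-G)y\|^2\lesssim y^\top\Sigma y. \tag{12}$$
Let $s_j^2=\mathbb E\|\Sigma_j^{1/2}G_jy\|^2$. From $\|\Sigma_j^{1/2}G_jz_j\|^2\le\delta\kappa_j$ we obtain
$$\mathbb E\|\Sigma_j^{1/2}(G_j-G)y\|^2\le(\delta/\lambda)\,s_j^2. \tag{13}$$
Hence $\sum_js_j^2\le Cy^\top\Sigma y+(2\delta/\lambda)\sum_js_j^2$, and so $\sum_js_j^2\lesssim y^\top\Sigma y$. In particular, $\sum_j\mathbb E(G_j-G)\preceq C\Sigma$.

Each $G_j-G$ is positive semidefinite with rank at most one and norm at most one. For $A\succeq0$, (F4) therefore gives
$$\operatorname{Var}(\operatorname{tr}AG)\le\|A\|\sum_j\mathbb E\operatorname{tr}A(G_j-G)\lesssim\|A\|\operatorname{tr}A\Sigma. \tag{14}$$
Combining (14) for $A=\Sigma_j$ with $|\operatorname{tr}\Sigma_j(G_j-G)|\le\delta$ and (F2) gives $\operatorname{Var}\kappa_j\lesssim\delta$.

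*Step 2: the mean.* Let $\bar G=(I+\sum_j\Sigma_j/(\lambda+m_j))^{-1}$ and $\bar s_j=\|\Sigma_j^{1/2}\bar Gy\|$. The argument for (12) gives $\sum_j\bar s_j^2\lesssim y^\top\Sigma y$. By the resolvent identity,
$$y^\top(\bar G-\mathbb EG)y=\sum_j\mathbb E\Big[(y^\top G_jz_j)(z_j^\top\bar Gy)\Big(\frac1{\lambda+\kappa_j}-\frac1{\lambda+m_j}\Big)+\frac{y^\top(G_j-G)\Sigma_j\bar Gy}{\lambda+m_j}\Big].$$
The first term in the $j$-th summand contributes $O(\sqrt\delta\,s_j\bar s_j)$, by Cauchy–Schwarz, (F1) and the bound on $\operatorname{Var}\kappa_j$. The second contributes the same order by (13). Thus
$$\pm(\mathbb EG-\bar G)\preceq C\sqrt\delta\,\Sigma. \tag{15}$$

*Step 3: the values $m_j$.* By (15), $m_j=\operatorname{tr}\Sigma_j\bar G+o(1)$ uniformly in $j$. With $\beta(m)=\eta+1/(\lambda+m)$, we have $H\bar GH=(I+\sum_i\beta(m_i)K_i)^{-1}$. Let $m_+$ and $m_-$ be the largest and smallest $m_j$; both are bounded. Monotonicity of the inverse and Lemma A.1(b) give
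$$m_+\le\beta(m_+)^{-1/2}+o(1),\qquad m_-\ge\beta(m_-)^{-1/2}-o(1).$$
The function $m^2\beta(m)$ is continuous, strictly increasing and equal to $1$ at $m=1$. Hence $m_\pm\to1$, and $\bar G$ lies within $\pm o(1)\Sigma$ of $(I+\Sigma/(1+\lambda))^{-1}$.

Set $R=HGH=(I+\eta K+\lambda^{-1}\sum_jZ_jZ_j^\top)^{-1}$. Since $\beta(1)=1$ and $H\Sigma H\preceq\Sigma$, we conclude that $\pm(\mathbb ER-\bar Q)\preceq o(1)\Sigma$. Using $\operatorname{tr}\Sigma\lesssim P$, and summing (14) over $A=HA_jH$, we obtain
$$\bar{\mathbb E}|\operatorname{tr}A_j(R-\bar Q)|\to0,\qquad \operatorname{tr}(\mathbb ER-\bar Q)=o(P). \tag{16}$$

*Step 4: removing the regularization.* Let $Q^\circ$ project onto the orthogonal complement of $Z_1,\dots,Z_P$, and put $R^\circ=Q^\circ(I+\eta Q^\circ KQ^\circ)^{-1}Q^\circ$. Clearly $R^\circ\preceq Q^\circ$. Also $R^\circ\preceq R$, as one sees by restricting $v$ to the range of $Q^\circ$ in $y^\top Ry=\max_v(2y^\top v-v^\top R^{-1}v)$. Hence
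$$\|Q^\circ-R\|_1\le2\operatorname{tr}(Q^\circ-R^\circ)+\operatorname{tr}(R-Q^\circ).$$
The ordered eigenvalues of $Q^\circ KQ^\circ$ are at most those of $K$, so $\operatorname{tr}(Q^\circ-R^\circ)\le\eta\operatorname{tr}KR_\eta\le2\sqrt\eta\,P$. By (16) and Lemma A.1(b),
$$\mathbb E\operatorname{tr}(R-Q^\circ)\le P-\operatorname{tr}K\bar Q+o(P)=o(P).$$

The spaces $\operatorname{span}(\mathbf 1,X_1,\dots,X_P)$ and $\operatorname{span}(\mathbf 1,Z_1,\dots,Z_P)$ coincide. The kernels of $Q_j$ and $Q^\circ$ have codimension at most two and one in this space, so $\|Q_j-Q^\circ\|_1\le3$. Altogether,
$$\bar{\mathbb E}|\operatorname{tr}A_j(Q_j-R)|\le3\max_j\|A_j\|+\Big\|\sum_jA_j\Big\|\,\big(4\sqrt\eta+o(1)\big).$$
Combine this with (16) and let $\lambda\to0$. □

**Lemma A.4.** *Let $V_j=V_j^\circ+\alpha\chi_j\mathbf 1$, where the vector $V_j^\circ$ and the scalar $\chi_j$ are affine functions of the noise of phase $j$. Suppose $\mathbb EV_j^\circ=0$, $\operatorname{Cov}V_j^\circ\preceq4K_j$ and $\max_j\mathbb E\chi_j^2=o(n)$. Then, with $A_j=\mathbb EV_jV_j^\top$,*
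$$\bar{\mathbb E}\big|\|Q_jV_j\|^2-\operatorname{tr}A_j\bar Q\big|\to0,\qquad \bar{\mathbb E}\|Q_jA_jQ_j\|\to0 .$$

*Proof.* Fix $M\ge1$ and let $F$ be the spectral projection of $K$ onto $[0,M]$. Split $V_j=U_j+U_j'$ with $U_j=FV_j^\circ$. By Lemma A.1(a), $\operatorname{rank}(I-F)\le2\operatorname{tr}K(MI+K)^{-1}\le4P/\sqrt M$. Consequently,
$$\bar{\mathbb E}\,U_j'^\top\bar QU_j'\le\frac8P\operatorname{tr}\big((I-F)K\bar Q\big)+o(n)\,\alpha^2\mathbf 1^\top\bar Q\mathbf 1\le\frac{32}{\sqrt M}+o(1).$$
By independence and Lemma A.2, $\bar{\mathbb E}\|Q_jU_j'\|^2$ obeys the same bound up to an absolute constant.

The covariance $A_j'$ of $U_j$ is at most $4FK_jF$, so $\sum_jA_j'\preceq4MI$. Since $F\preceq(1+M)\bar Q$, Lemma A.1(b) gives $\max_j\|A_j'\|\to0$ and $\operatorname{tr}A_j'\lesssim M$. Lemma A.3 and (F2) now give
$$\bar{\mathbb E}\big|\|Q_jU_j\|^2-\operatorname{tr}A_j'\bar Q\big|\to0 .$$
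Moreover, $\operatorname{tr}A_j'\bar Q\le4\operatorname{tr}K_j\bar Q$ is bounded independently of $M$. By Cauchy–Schwarz, the first quantity in the lemma has limit superior $O(M^{-1/4})$. The second is at most $2\max_j\|A_j'\|+2\bar{\mathbb E}\|Q_jU_j'\|^2$. Let $M\to\infty$. □

#### A.2.4 Evaluating the Residual

Apply Lemma A.4 to $V_j=\alpha X_j$. By (10) and Lemma A.1, $\operatorname{tr}\Lambda_j\bar Q\to1$, so
$$\bar{\mathbb E}|\alpha^2q_j-1|\to0. \tag{17}$$
Put $g=\alpha^2u^2/4=\frac{n^2}4(1-e^{-2\gamma})^2$. We claim that
$$\bar{\mathbb E}|r_j-u|=o(u),\qquad \bar{\mathbb E}\big|\|E_j\|^2-r_j-(T-u)\big|=o(T-u), \tag{18}$$
$$\bar{\mathbb E}|c_j+u/2|=o(u),\qquad \sum_jc_j^2/q_j\sim Pg. \tag{19}$$
Lemmas A.1(a) and A.2 give $\mathbb E\,\mathbf 1^\top Q_j\mathbf 1\lesssim n=o(u)$. By (9), the first part of (18) will therefore imply
$$\bar{\mathbb E}|\mathbb E_jc_j+u/2|=o(u). \tag{20}$$
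By passing to subsequences, it suffices to consider two cases.

**Case $\gamma>1/4$.** Here $u\asymp g\asymp n^2$ and $T-u\asymp T$. By (8), Lemma A.4 applies to $V_j=\alpha E_j$. With Lemma A.1(c), it gives the first part of (18). The second follows because $\mathbb E\|E_j\|^2=T$ and $\operatorname{Var}\|E_j\|^2\le2PT=o(T^2)$.

By (F2), (17) and Lemma A.4,
$$\bar{\mathbb E}(\operatorname{Var}_jc_j)^{1/2}\le\big(2\,\bar{\mathbb E}\|Q_j\Omega_jQ_j\|\;\bar{\mathbb E}q_j\big)^{1/2}=o(n^2).$$
With (20), this proves the first part of (19). For a uniformly random $j$, it follows that $c_j^2/(gq_j)\to1$ in probability. This variable is at most $r_j/g$, which is uniformly integrable by (18). The convergence thus holds in $L^1$, which proves the second part.

**Case $\gamma\le1/4$.** Here $n\ge4P$, $u\asymp T$ and $T-u\asymp g\asymp P^2$. Lemma A.3 with $A_j=\Omega_j/P^2$ and Lemma A.1(c) give $\bar{\mathbb E}|\mathbb E_jr_j-u|=o(P^2)$. By (F2) and $\operatorname{rank}(I-Q_j)<P$,
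$$\operatorname{Var}_jr_j\le2PT=o(T^2),\qquad \operatorname{Var}_j\|(I-Q_j)E_j\|^2\le2P^3=o(P^4).$$
This proves (18).

By (9), $|\mathbb E_jc_j|\le T/2$, so (20) also holds in $L^2$. In addition, $\bar{\mathbb E}\operatorname{Var}_jc_j\le2P\,\bar{\mathbb E}q_j\lesssim T^2/P$. Hence $\bar{\mathbb E}|c_j+u/2|^2=o(u^2)$.

Let $m=\lfloor(T-j)/P\rfloor\ge2P$. The vector $C_j$ repeats each of the first $m$ values of a standard random walk $P$ times. By (F3), its covariance has $2P$ eigenvalues at least $an^2/P$, for an absolute constant $a>0$. By interlacing, the conditional covariance of $Q_jX_j$ has $P$ such eigenvalues. Since $\Pr(\chi_P^2\le P/2)\le e^{-P/16}$, we have $\min_jq_j\ge an^2/2$ with probability tending to one. On this event,
$$\sum_j\Big|\frac{c_j^2}{q_j}-g\Big|\lesssim\sum_j\Big(\frac{|c_j^2-u^2/4|}{n^2}+g\,|\alpha^2q_j-1|\Big).$$
The right side has expectation $o(Pg)$, which proves (19).

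In both cases $g\le u/2$ and
$$u-g=\frac{n^2}4(1-e^{-4\gamma})=Tf(\gamma).$$
Substituting (18) and (19) into (3) gives $\mathrm{RSS}_{\rm w/}\sim P(u-g)$ and $\Delta_{\rm w/}\sim P(T-u+g)$. This completes the proof of Theorem 4.1. □

### A.3 Strict Improvement for a Fixed Period

With alignment, column $j$ of $X^\top E$ is $\sum_{s\equiv j}e_s\sum_tX(t)$, where $t$ ranges over $(s-P,s]\cap[1,T]$. Each such $X(t)$ depends only on noise before time $s$, and differs from $w_{m(s)}$ by $o(\sqrt n)$ in $L^2$. Martingale orthogonality and Cauchy–Schwarz give, respectively,
$$X^\top E=P\sum_{m<n_0}w_m\xi_m^\top+o_p(n),\qquad X^\top X=P\sum_{m<n_0}w_mw_m^\top+o_p(n^2).$$
By (F5) and (4), we obtain jointly
$$\frac{\Delta_{\rm w/}}P\Rightarrow\operatorname{tr}(S^\top J^{-1}S),\qquad \frac{\Delta_{\rm w/o}}P\Rightarrow\sum_k\frac{|\phi_k^*S\phi_k|^2}{\phi_k^*J\phi_k}.$$
The first limit is the maximum of $\Phi$, attained only at $J^{-1}S$. Real circulant matrices have the form $\sum_kb_k\phi_k\phi_k^*$ with $b_{P-k}=\bar b_k$. Maximizing over the $b_k$ gives the second limit.

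If the maxima agree, then $J^{-1}S$ is circulant, so $S\mathbf 1=bJ\mathbf 1$ for some real $b$. Let $W_0=P^{-1/2}\mathbf 1^\top W$, and let $W_1=v^\top W$ for a fixed unit vector $v\perp\mathbf 1$. These Brownian motions are independent. The equation forces
$$b=\frac{\int_0^1W_0\,dW_0}{\int_0^1W_0^2\,dt}\qquad\text{and}\qquad \int_0^1W_1\,d\Psi=0,\quad\text{where }\Psi(t)=W_0(t)-b\int_0^tW_0\,ds .$$
With $b$ defined by this ratio, $\Psi$ is a function of $W_0$. Given $W_0$, the integral $\int_0^1W_1\,d\Psi$ is Gaussian with variance $\int_0^1(\Psi(1)-\Psi(t))^2dt$. This is positive because $W_0$ is not differentiable. So the maxima agree with probability zero.

Every subsequence of problems has a further subsequence on which $P$ is constant or tends to infinity. Along it, $\Pr(\Delta_{\rm w/}>\Delta_{\rm w/o})\to1$, by the limit above or by Theorem 4.1. This proves Theorem 4.2. □

### A.4 Testing Error

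Part 1 of Theorem 4.3 follows from (1) and Theorem 4.1.

#### A.4.1 Later Data with Alignment

By (3), (17) and (19), $(1-\hat B_{jj})/(1-e^{-2\gamma})\to1$ in probability for a uniformly random $j$. Hence $\|\hat B-I\|_F^2\ge(1-o_p(1))P(1-e^{-2\gamma})^2$. Equation (2) gives the lower bound in part 2.

Now let $\gamma\to0$. Let $\mathsf W$ and $\Xi$ have rows $w_m^\top$ and $\xi_m^\top$ for $m<n_0$, and let $\mathsf C$ project onto $\mathbf 1^\perp\subset\mathbb R^{n_0}$. For $0\le h<P$, the input $X(mP+h+1)$ equals $X(1)+w_m$ plus $\xi_m$ truncated to its first $h$ coordinates. Thus, for every unit vector $b$,
$$\|Xb\|\ge\sqrt P\,\big(\|\mathsf C\mathsf Wb\|-\|\Xi\|\big).$$
The columns of $\mathsf C\mathsf W$ are i.i.d. centered Gaussian vectors. By (F3) and interlacing, their covariance has $2P$ eigenvalues of order at least $n^2/P^2$. Project onto the corresponding eigenvectors and apply (F6). With probability tending to one, $\min_b\|\mathsf C\mathsf Wb\|\gtrsim n/\sqrt P$, while $\|\Xi\|\lesssim\sqrt n=o(n/\sqrt P)$. Therefore $\lambda_{\min}(X^\top X)\gtrsim n^2$, and
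$$\|\hat B-I\|_F^2\le\Delta_{\rm w/}/\lambda_{\min}(X^\top X)=O_p(P^3/n^2).$$

Each of the last $n_0$ training inputs has mean squared distance $O(n)$ from $X(T+P)$. Comparing with these inputs and averaging gives
$$\|(\hat B-I)^\top X(T+P)\|^2\le2\Delta_{\rm w/}/n_0+O_p(n)\|\hat B-I\|_F^2=O_p(P^3/n).$$
By (2), the excess error is $O_p(P^3/n)=O_p(P^4/T)$, which completes part 2. Part 3 follows from part 2, because $n(1-e^{-2\gamma})^2\asymp\min(n,P^3/T)$.

#### A.4.2 Later Data without Alignment

We use the notation of Section A.1. Since $P\le n^{1/a}$ and $a_k=O_*(1)$, all indices are good with probability tending to one. In that case $\Gamma\succeq\frac12\operatorname{diag}(\Gamma_{kk})$ and $\Gamma_{kk}\ge T\sqrt n$. Therefore
$$d\,\|\hat B-I\|_F^2\le\frac{2d\,\Delta_{\rm w/o}}{T\sqrt n}=o_p(P).$$

The vectors $p_l(t)=P^{-1/2}\sum_{h=0}^{P-1}\omega^{lh}e_{t+h}$ are the columns of $E$ after multiplication by a unitary matrix. They satisfy the recursion required in (6), with $e_t'=e_{t+P}-e_t$. By (F1), every term on the right of (6) is $O_*(\sigma_k\sqrt n)$.

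Let $|k-l|_P$ denote distance modulo $P$, so that $|1-\omega^{k-l}|\ge4|k-l|_P/P$. Using (5),
$$\frac{\langle y_k,p_l\rangle}{\sqrt{\Gamma_{kk}}}=O_*\Big(\frac{\sqrt P}{1+|k-l|_P}\Big).$$
For $k=l$, this follows directly from the bound on $b_{kh}$. By a union bound, with probability tending to one, all $P^2$ entries obey this bound with an extra factor $n^{1/8}$. Bounding the operator norm by row and column sums gives $\|\Pi E\|^2=O_p(n^{1/4}P\log^2P)$. Finally,
$$\|(\hat B-I)^\top X(T+P)\|^2\le2\,\|\Pi E\|^2\sum_k\frac{|y_k(T+P)|^2}{\Gamma_{kk}}=O_p(n^{-3/4}P\log^2P)=o_p(P).$$
Equation (2) now proves part 4. □
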